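# Approximation Algorithms for the Stochastic Fault-Tolerant Facility Location Problem with Distinct Sites

Claude

*Autonomous unpublished manuscript*

**Abstract** In the 2-stage stochastic fault-tolerant facility location problem, a site opened in both stages may serve one client twice. We ask what happens when the facilities of a client must stand at distinct sites. The problem then becomes as hard to approximate as set cover. For metric distances, non-increasing weights and explicitly listed scenarios, we show how to recover good ratios. Under uniform inflation of the opening costs, we give a randomized 7.08-approximation algorithm. If the second-stage costs follow $d$ given rankings of the sites, we obtain the ratio $O(\log 2d)$, whose order is best possible unless NP = RP. For arbitrary costs, $n$ sites and requirements at most $R$, we obtain an absolute constant ratio in time $n^{O(R^2)}$ times a polynomial, although the natural linear program has integrality gap $\Omega(R)$.

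**Keywords** Facility location problem · Fault tolerance · Stochastic optimization · Approximation algorithm · LP rounding

**Mathematics Subject Classification** 90C27 · 90C15 · 68W25

## 1 Introduction

Constant-factor approximation for the metric facility location problem begins with the LP-rounding algorithm of Shmoys et al. [17]. Li [13] obtains the ratio 1.488, and the hardness threshold 1.463 of Guha and Khuller [6] has recently been reached (see [10]).

In the fault-tolerant version, a client $j$ pays a weighted sum of its distances to $r_j$ open facilities. Guha et al. [7] give a 2.408-approximation algorithm, and Byrka et al. [2] obtain 1.7245 for uniform weights. In the stochastic version, introduced by Ravi and Sinha [16], facilities are opened both before and after a random scenario is revealed (cf. [1, 8]). Wu et al. [19] combine the two versions into the stochastic fault-tolerant facility location problem (SFTFLP) and give a 5-approximation algorithm. Ji et al. [11] lower this ratio to 3.8617.

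The integer program of [19] assigns a client to $r_j$ distinct *facility–scenario pairs*. The two pairs that belong to one site count as two facilities. For example, if a client with $r_j=2$ is next to one free site and one expensive site, the program opens the free site in both stages and pays nothing. This gives no protection against the loss of a site.

In this paper, we ask which guarantees survive when each site counts only once. We call the resulting problem the SFTFLP with distinct sites (DS-SFTFLP). To our knowledge, only its special case without distances has been studied, under the name *two-stage selection*. For that case, Goerigk et al. [5], building on [12], prove logarithmic hardness and give an $O(\log n+\log S)$-approximation algorithm for $n$ sites and $S$ scenarios. A maximization version is studied in [20]. Hence the constant ratios of [11, 19] cannot carry over in general. The reason is that the first stage may open the very sites which a scenario needs as additional facilities.

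We show that this obstruction needs both large requirements and second-stage costs that rank the sites in many different ways. For metric distances, non-increasing weights and explicitly listed scenarios, we prove the following.

1. If each scenario multiplies all opening costs by one factor, there is a randomized polynomial-time 7.08-approximation algorithm (Theorem 4.2).
2. If each second-stage cost vector is monotone along one of $d$ given orders, the randomized polynomial-time ratio is $O(\log 2d)$. In particular it is always $O(\log 2S)$. If the inflation factors within a scenario differ by a factor at most $\kappa$, it is $O(\log 2\kappa)$. These orders of growth are optimal unless NP = RP (Corollary 4.9 and Proposition 4.14).
3. For arbitrary opening costs and $R=\max_j r_j$, there is a deterministic 1485-approximation algorithm with running time $n^{O(R^2)}$ times a polynomial (Theorem 4.13). Thus one ratio holds in polynomial time for every fixed $R$, whereas the natural LP has integrality gap at least $R/3$.

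We have not optimized the constants in the last two results, and we do not improve the ratios for the original SFTFLP.

Several of our tools are known. Filtering is due to Lin and Vitter [14], and its randomized form appears in [17]. We split the demands between the stages as in [16], group sites into bundles as in [7, 9], and use geometric cost classes as in [15]. Our sampling in rounds resembles quasi-uniform sampling [3, 18]. What is new is the treatment of collisions between the stages. We resolve them by substituting sites of comparable cost, or by opening sites in an annulus around the client. The places where the annulus is too light turn out to form disjoint small regions, which can be solved by enumeration.

Section 2 states the problem and its relaxation. Section 3 presents the algorithms, and Sect. 4 contains their analysis and the lower bounds. Section 5 lists some open questions.

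## 2 The 2-Stage Problem with Distinct Sites

We are given a set $F$ of $n$ sites and scenarios $s=1,\dots,S$ with probabilities $p_s$. We set $p_0:=1$. Site $i$ costs $f_i^0\ge0$ at the first stage and $f_i^s\ge0$ in scenario $s$. Scenario $s$ has a client set $D_s$, and we regard these sets as disjoint. The distance $c$ is a metric on sites and clients, in which different points may be at distance zero. Client $j$ has a requirement $1\le r_j\le n$ and weights $w_j^1\ge\dots\ge w_j^{r_j}\ge0$. Let $R:=\max_j r_j$.

A *demand* is a pair $(j,k)$ with $1\le k\le r_j$. Whenever a demand is under discussion, $s$ denotes the scenario of its client. For $O\subseteq F$, let $c_k(j,O)$ be the distance from $j$ to its $k$th nearest site in $O$, or $\infty$ if $|O|<k$. For vectors on $F$ we write $\mu(N):=\sum_{i\in N}\mu_i$, called the *mass* of $N$, and $f\cdot\mu:=\sum_i f_i\mu_i$.

A solution consists of sets $A_0,A_1,\dots,A_S\subseteq F$. The sites open in scenario $s$ are $O_s:=A_0\cup A_s$. The DS-SFTFLP is to minimize

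$$\sum_{s=0}^S p_s f^s(A_s)+\sum_{(j,k)}p_s w_j^k\,c_k(j,O_s).$$

We use the convention $0\cdot\infty=\infty$, so a solution is feasible exactly when its cost is finite. Let OPT be the optimal cost. Some optimal solution has $A_0\cap A_s=\emptyset$ for all $s\ge1$, so the following program is a relaxation.

$$
\begin{aligned}
(LP)\quad\min\ &\sum_{s=0}^S p_s\,f^s\cdot y^s+\sum_{(j,k)}\sum_{i\in F}p_sw_j^kc_{ij}x_{ij}^k\\
\text{s.t. }&\sum_{i\in F}x_{ij}^k=1, &&\forall (j,k),\\
&\sum_{k=1}^{r_j}x_{ij}^k\le y_i^0+y_i^s, &&\forall i\in F,\ s\ge1,\ j\in D_s,\\
&y_i^0+y_i^s\le1, &&\forall i\in F,\ s\ge1,\\
&x,y\ge0.
\end{aligned}
$$

The third constraint is the one that is absent from [19]. Fix a basic optimal solution, and let $F^*$ and $C^*$ be its facility cost and assignment cost.

A *ball* is a set $B=B(j,\rho):=\{i\in F: c_{ij}\le\rho\}$ centered at a client, and $\lambda B:=B(j,\lambda\rho)$. For $0<t\le r_j$, let $\rho_j(t)$ be the least $\rho$ with $(y^0+y^s)(B(j,\rho))\ge t$. For $0<\alpha\le1$, let

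$$C(\alpha):=\sum_{(j,k)}p_sw_j^k\,\rho_j(k-1+\alpha).$$

For $m\le r_j$, the vector $(\sum_{k\le m}x_{ij}^k)_{i\in F}$ has mass $m$ and is bounded by $y^0+y^s$. Hence $\sum_{k\le m}\sum_i c_{ij}x_{ij}^k\ge\int_0^m\rho_j(t)\,\mathrm dt$. Multiply this by $p_s(w_j^m-w_j^{m+1})\ge0$, where $w_j^{r_j+1}:=0$, and sum over $m$ and $j$. Since $C(\alpha)$ is non-decreasing, we obtain

$$\int_0^1C(\alpha)\,\mathrm d\alpha\le C^*\qquad\text{and}\qquad C(1/2)\le2C^*.\tag{2.1}$$

## 3 The Algorithms

To *scan the balls* means to go through all balls $B(j,c_{ij})$, for all clients $j$ and sites $i$, in non-decreasing order of radius. Every nonempty ball has the same sites as a scanned ball with the same center and no larger radius.

### 3.1 Uniform Inflation

Suppose that $f^s=\lambda_sf^0$ for all $s$. Then fractional openings of expensive sites can pay for cheaper sites in either stage.

**Algorithm 3.1**

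**Step 1.** *Forming cost classes.* Solve (LP) and let $\beta:=e^{-3/(2e)}$. Draw $\alpha\in[\beta,1]$ and $\xi\in[0,1)$ uniformly and independently. Start with all $A_s$ empty, and put the sites with $f_i^0=0$ into $A_0$. Every other site gets the class $\lfloor\ln f_i^0-\xi\rfloor$. Let $F_t$ be the set of sites of class $t$, and $F_{\ge t}$ the set of sites of class at least $t$.

**Step 2.** *Opening.* For $s=0,1,\dots,S$ in this order, and for each nonempty class $t$, do the following. Set $\nu:=(2/\alpha)y^s$ on $F_{\ge t}$ and $\nu:=0$ elsewhere. Scan the balls. While the current ball $B$ has $\nu(B)\ge1$ and contains a site of $F_t\setminus(A_0\cup A_s)$, add one such site to $A_s$ and decrease $\nu$ on $B$ by a total of 1, keeping it nonnegative.

### 3.2 A Common Preprocessing

To *bundle* a vector $\nu\in[0,1]^F$, scan the balls. While the unbundled sites of the current ball have mass at least 1, turn an inclusion-minimal subset of them with mass at least 1 into a *bundle*. The *radius* of the bundle is the radius of the current ball. Bundles are disjoint, have mass in $[1,2)$, and contain only sites of positive mass.

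**Procedure 3.2**

**Step 1.** *Scaling.* Solve (LP). Let $H_s:=\{i: y_i^s\ge1/8\}$ for $s=0,\dots,S$. Let $\mu^s:=8y^s$ outside $H_0\cup H_s$ and $\mu^s:=0$ on $H_0\cup H_s$. We abbreviate $\mu:=\mu^0$. All these vectors lie in $[0,1]^F$.

**Step 2.** *Initial opening.* Set $A_0:=H_0$. For $s\ge1$, bundle $\mu^s$, and let $A_s$ consist of $H_s$ and one site of least cost $f_i^s$ from each bundle.

**Step 3.** *Finding the critical demands.* For each demand let

$$\rho_{jk}:=\rho_j(k-\tfrac12),\qquad B_{jk}:=B(j,\rho_{jk}),$$
$$L_{jk}:=B_{jk}\setminus(H_0\cup H_s),\qquad m_{jk}:=k-|B_{jk}\cap(H_0\cup H_s)|.$$

The demand is *critical* if $m_{jk}\ge1$ and $\mu^s(L_{jk})<2m_{jk}-1$.

We omit the subscripts $jk$ when the demand is clear. A critical demand relies on the first stage for $m$ further sites, and these must avoid the $k-m$ sites of $B\cap(H_0\cup H_s)$.

### 3.3 Ordered Second-Stage Costs

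Suppose that $d$ linear orders on $F$ and numbers $q,\kappa\ge1$ are given. An *upper set* is a set $\{i': i'\succeq i\}$ in one of the orders. The instance is *$(d,q,\kappa)$-ordered* if, for every $s\ge1$ and $\theta\ge0$, some union $U$ of at most $q$ upper sets satisfies

$$\{i:f_i^s\ge\theta\}\subseteq U\subseteq\{i:f_i^s\ge\theta/\kappa\}.\tag{3.1}$$

The basic case $q=\kappa=1$ says that each $f^s$ is non-decreasing along suitable given orders. The first-stage costs are unrestricted.

Let a sample contain each site $i$ independently with probability $\pi_i$. A list of distinct sites *passes at level $\Lambda$* if, for every integer $m\ge1$, every prefix of $\pi$-mass at least $\Lambda m$ contains at least $m$ sampled sites. Ties in the lists below are broken by a fixed rule.

**Algorithm 3.3**

**Step 1.** *Preprocessing.* Run Procedure 3.2. Set $\Lambda:=8\ln(8d)$ and $\Gamma:=8\ln(4\kappa)$.

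**Step 2.** *Sampling in rounds.* Initially $P:=\emptyset$, and the sites with $\mu_i>0$ are *active*. Perform rounds $t=1,2,\dots$ until no site is active.

- Sample each active site with probability $\pi_i:=\min\{1,2^tq\Lambda\mu_i\}$, and add the sample to $P$.
- For each active $i$ and each order, list the active sites $i'\succeq i$ by non-decreasing distance from $i$.
- At the end of the round, deactivate $i$ if it was sampled or if all its $d$ lists pass at level $\Lambda$.

**Step 3.** *Choosing substitutes.* For each $s\ge1$, start with $W_s:=P\setminus H_s$ and process the sites $a\in P\cap H_s$ in turn. Among the sites $i\notin H_0\cup H_s\cup W_s$ with $f_i^s\le\kappa f_a^s$, if there are any, add one nearest to $a$ to $W_s$. We call it the *substitute* of $a$.

**Step 4.** *Thinning.* Draw a new sample $X$ with probabilities $\pi_i:=\min\{1,\Gamma\mu_i\}$, and add $P\cup X$ to $A_0$. For each substitute $b\in W_s$, list $F\setminus(H_0\cup H_s)$ by non-decreasing distance from $b$. Add $b$ to $A_s$ if this list does not pass at level $\Gamma$.

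### 3.4 Bounded Requirements

Now the opening costs are arbitrary. A site outside $B_{jk}$ cannot collide with a site inside it. We therefore try to serve each critical demand from an annulus around $B_{jk}$, and we enumerate where this is too expensive.

**Algorithm 3.4**

**Step 1.** *Preprocessing.* Run Procedure 3.2.

**Step 2.** *Opening pairs.* Bundle $\mu$. In each bundle $T$, let $a$ be a site of least first-stage cost. Choose a median $\sigma$ of the distances from $a$, so that $\{i\in T:c_{ai}\le\sigma\}$ and $\{i\in T:c_{ai}\ge\sigma\}$ both have mass at least $\mu(T)/2$. Let $b$ be a site of least first-stage cost in the second set. Add $a$ and $b$, which may coincide, to $A_0$.

**Step 3.** *Constructing regions.*

- If $\mu(F)<2R$, call every critical demand *isolated* and set its $\tau_{jk}:=\infty$. The only region is $F$, and all isolated demands belong to it.
- Otherwise, for each critical demand let $\tau_{jk}$ be the least radius with
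$$\mu(B(j,\tau_{jk}))\ge2\min\{\mu(7B_{jk}),R\}.$$
Call the demand *isolated* if $\tau_{jk}>231\rho_{jk}$, and in that case let $K_{jk}:=B(j,\tau_{jk}/33)$. Form the graph on the balls $K_{jk}$ in which two balls are adjacent if they share a site. A *region* is the union of the balls of one connected component. An isolated demand belongs to the region containing its ball.

**Step 4.** *Enumeration.* For each region $V$, find sets $Y_0,\dots,Y_S\subseteq V$, each of size at most $R^2$, that minimize

$$\Phi_V:=\sum_{s=0}^Sp_sf^s(Y_s)+\sum_{(j,k)\text{ of }V}p_sw_j^k\min\{c_k(j,Y_0\cup Y_s),\ \tau_{jk}/33\}.$$

Add $Y_s$ to $A_s$ for $s=0,\dots,S$.

## 4 Analysis

### 4.1 Uniform Inflation

**Lemma 4.1** *In Algorithm 3.1, suppose that a ball $B$ contains a site of $F_t\setminus O_s$. Then, for both $s'=0$ and $s'=s$, the ball $3B$ contains at least $\lfloor(2/\alpha)y^{s'}(B\cap F_{\ge t})\rfloor$ sites of $A_{s'}\cap F_t$.*

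*Proof* We may assume that $B$ is a scanned ball. Consider the scan for $s'$ and $t$. The given site is available throughout, so the scan leaves $B$ only when $\nu(B)<1$. Every opening that has decreased $\nu(B)$ by then took place in a ball that meets $B$ and has no larger radius. It therefore opened a site of $3B$, and it decreased $\nu(B)$ by at most 1. Hence the number of these openings exceeds the initial value of $\nu(B)$ minus 1. □

**Theorem 4.2** *If $f^s=\lambda_sf^0$ for all $s$, then Algorithm 3.1 runs in polynomial time and returns a feasible solution of expected cost at most $7.08(F^*+C^*)$.*

*Proof* Each scan opens at most $n$ sites, so the running time is polynomial.

First, we bound the assignment cost. Fix a demand, and let $B:=B(j,\rho_j(k-1+\alpha))$. We claim that $3B$ contains $k$ sites of $O_s$. As $y^0+y^s\le1$, we have $|B|\ge k$, so we may assume $B\not\subseteq O_s$. Let $t$ be the lowest class of a site in $B\setminus O_s$. All sites of $B\setminus F_{\ge t}$ are open, so we may assume $m:=k-|B\setminus F_{\ge t}|\ge1$. Then

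$$(y^0+y^s)(B\cap F_{\ge t})\ge m-1+\alpha\ge\alpha m.$$

The sets $A_0$ and $A_s$ are disjoint. By Lemma 4.1, $3B$ contains at least $\lfloor u\rfloor+\lfloor v\rfloor$ open sites of class $t$, where $u+v\ge2m$. This number is at least $2m-1\ge m$, which proves the claim. The assignment cost is thus at most $3C(\alpha)$. By (2.1), its expectation is at most $3C^*/(1-\beta)$.

Second, we bound the facility cost. At most $(2/\alpha)y^s(F_{\ge t})$ sites of class $t$ enter $A_s$, and each has $f_i^0<e^{t+1+\xi}$. For every $f>0$,

$$\mathbb E_\xi\sum_{t\le\ln f-\xi}e^{t+1+\xi}=\int_{-\infty}^{\ln f}e^{z+1}\,\mathrm dz=ef.$$

Hence $\mathbb E_\xi f^0(A_s)\le(2e/\alpha)\,f^0\cdot y^s$. By proportionality, the same inequality holds with $f^s$ in place of $f^0$. Finally,

$$\mathbb E\Big[\frac{2e}{\alpha}\Big]=\frac{2e\ln(1/\beta)}{1-\beta}=\frac3{1-\beta}<7.08.\qquad\square$$

### 4.2 The Preprocessing

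**Lemma 4.3** *Bundle $\nu\in[0,1]^F$, and let $B$ be a ball of radius $\rho$.*

(a) *The sites of $B$ that lie in no bundle of radius at most $\rho$ have mass less than 1.*

(b) *For $N\subseteq B$, more than $(\nu(N)-1)/2$ bundles of radius at most $\rho$ meet $N$, and they all lie in $3B$.*

*Proof* Part (a) is the stopping rule of the scan. Part (b) follows from (a), because every bundle has mass less than 2 and diameter at most twice its radius. □

**Lemma 4.4** *After Procedure 3.2, $f^s(A_s)\le8f^s\cdot y^s$ for $s=0,\dots,S$. Every non-critical demand has $k$ open sites in $3B$. Every critical demand satisfies $\mu(L)\ge2m+1$.*

*Proof* A site of $H_s$ costs at most $8f_i^sy_i^s$. The cheapest site of a bundle $T$ costs at most $\sum_{i\in T}f_i^s\mu_i^s$, and bundles avoid $H_s$. This proves the cost bound.

A demand with $m\le0$ already has $k$ open sites in $B$, so let $m\ge1$. If $\mu^s(L)\ge2m-1$, Lemma 4.3(b) gives $m$ bundles in $3B$. Their open sites lie outside $H_0\cup H_s$, so $3B$ contains $k$ open sites.

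Otherwise the demand is critical. Since $y^0+y^s\le1$, we have $(y^0+y^s)(L)\ge m-1/2$. Therefore $\mu(L)>(8m-4)-(2m-1)\ge2m+1$. □

### 4.3 Ordered Second-Stage Costs

**Lemma 4.5** *For $\Lambda\ge8$, a list fixed before the sampling fails to pass at level $\Lambda$ with probability at most $2e^{-\Lambda/8}$.*

*Proof* For each $m$ it suffices to check the shortest prefix whose mass $M$ is at least $\Lambda m$. By the Chernoff bound, this prefix contains at most $M/2$ sampled sites with probability at most $e^{-M/8}\le e^{-\Lambda m/8}$. Since $m\le M/2$, summing over $m\ge1$ gives the result. □

**Lemma 4.6** *In Algorithm 3.3, $\Pr[i\in P]\le4q\Lambda\mu_i$ for every site $i$. Moreover, the following always holds. If $B$ is a ball, $U$ is a union of at most $q$ upper sets, and $\mu((B\cap U)\setminus P)\ge m$ for an integer $m\ge1$, then $|P\cap U\cap3B|\ge m$.*

*Proof* Condition on the earlier rounds. By Lemma 4.5, an active site stays active with probability at most $2de^{-\Lambda/8}=1/4$. Hence

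$$\Pr[i\in P]\le\sum_{t\ge1}4^{1-t}\,2^tq\Lambda\mu_i=4q\Lambda\mu_i.$$

For the second assertion, let $\rho$ be the radius of $B$. One of the upper sets, say $U'$, satisfies $\mu((B\cap U')\setminus P)\ge m/q$. There is thus a round $t$ such that the set $Q$ of sites of $(B\cap U')\setminus P$ deactivated in that round has $\mu(Q)\ge2^{-t}m/q$. These sites were not sampled, so they had $\pi_i<1$. Consequently $\pi(Q)\ge\Lambda m$.

Let $i$ be the lowest site of $Q$ in the order defining $U'$. Its list for this order passed in round $t$. The members of the list within distance $2\rho$ of $i$ form a prefix containing $Q$. This prefix contains $m$ sampled sites, and they lie in $U'\cap3B$. □

**Lemma 4.7** *On a $(d,q,\kappa)$-ordered instance, Algorithm 3.3 gives every critical demand at least $m$ open sites in $15B\setminus(H_0\cup H_s)$.*

*Proof* Note that $W_s$ avoids $H_0\cup H_s$. We first show that $|W_s\cap7B|\ge m$.

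We may assume $|W_s\cap L|<m$. Then Lemma 4.4 and $\mu_i\le1$ give $\mu(L\setminus W_s)\ge m$. Let $i$ be a site of $L\setminus W_s$ with least cost $\theta:=f_i^s$, and take $U$ from (3.1). Since $L\cap P\subseteq W_s$, we have $L\setminus W_s\subseteq(B\cap U)\setminus P$. By Lemma 4.6, there are $m$ sites $a\in P\cap3B$ with $f_a^s\ge\theta/\kappa$.

If such a site $a$ is not in $H_s$, it belongs to $W_s$. If it is in $H_s$, then $i$ was eligible when $a$ was processed. So $a$ has a substitute within distance $c_{ai}\le4\rho$ of it, and this substitute lies in $7B$. The $m$ sites of $W_s$ obtained in this way are distinct.

It remains to consider Step 4. We are done if all sites of $W_s\cap7B$ are open or if $|X\cap L|\ge m$. Otherwise the list of some substitute $b\in7B$ passes, and $\mu(L\setminus X)\ge m$. Unsampled sites have $\pi_i=\Gamma\mu_i$, so $\pi(L)\ge\Gamma m$. The members of the list within distance $8\rho$ of $b$ form a prefix containing $L$. This prefix contains $m$ sites of $X$, which lie in $15B\setminus(H_0\cup H_s)$. □

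**Theorem 4.8** *On a $(d,q,\kappa)$-ordered instance, Algorithm 3.3 runs in polynomial time and returns a feasible solution of expected cost $O(q\log 2d+\log 2\kappa)\,F^*+30C^*$.*

*Proof* Step 2 ends at the latest when all sampling probabilities reach 1. The LP solution has polynomial encoding length, so this takes polynomially many rounds.

By Lemmas 4.4 and 4.7, every demand has $k$ open sites in $15B$. The assignment cost is therefore at most $15C(1/2)\le30C^*$.

By Lemma 4.6, the expected first-stage cost is at most

$$f^0(H_0)+(4q\Lambda+\Gamma)f^0\cdot\mu\le8(4q\Lambda+\Gamma)\,f^0\cdot y^0.$$

The substitutes of scenario $s$ together cost at most $\kappa f^s(H_s)\le8\kappa f^s\cdot y^s$. They are chosen before $X$ is drawn. By Lemma 4.5, each is added to $A_s$ with probability at most $2e^{-\Gamma/8}=1/(2\kappa)$. With Lemma 4.4, we get $\mathbb E f^s(A_s)\le12f^s\cdot y^s$ for $s\ge1$. □

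**Corollary 4.9** *The DS-SFTFLP has randomized polynomial-time algorithms with the following expected ratios.*

(a) *$O(\log 2d)$, if every $f^s$ with $s\ge1$ is non-decreasing along one of $d$ given orders. In particular, $O(\log 2S)$ on all instances.*

(b) *$O(\log 2\kappa)$, if for every $s$ there is $\lambda_s$ with $\lambda_sf^0\le f^s\le\kappa\lambda_sf^0$.*

(c) *$O(q\log 2q)$, if every $f^s$ with $s\ge1$ is a nonnegative combination $\sum_{\ell}\lambda_{s\ell}h^\ell$ of $q$ given nonnegative vectors.*

*Proof* In (a) the instance is $(d,1,1)$-ordered, and one order per scenario always suffices. In (b) it is $(1,1,\kappa)$-ordered: order the sites by $f^0$ and take $U=\{i:\kappa\lambda_sf_i^0\ge\theta\}$. In (c) it is $(q,q,q)$-ordered: order the sites by each $h^\ell$ and take $U=\bigcup_\ell\{i:\lambda_{s\ell}h_i^\ell\ge\theta/q\}$. □

### 4.4 Bounded Requirements

The next lemma explains why two sites are opened in each bundle.

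**Lemma 4.10** *After Step 2 of Algorithm 3.4, every critical demand with $\tau<\infty$ has $k$ open sites in $B(j,3\tau)$.*

*Proof* If $\mu(B(j,\tau))\ge2R$, then Lemma 4.3(b) gives $R\ge k$ bundles in $B(j,3\tau)$, each with an open site.

Otherwise $\mu(B(j,\tau))\ge2\mu(7B)$. By Lemma 4.4, $\mu(7B)\ge2m+1$. Hence $\tau>7\rho$, and the annulus $N:=B(j,\tau)\setminus7B$ has mass at least $2m+1$. By Lemma 4.3(b), at least $m+1$ bundles inside $B(j,3\tau)$ meet $N$.

Suppose that one of these bundles has both its sites $a$ and $b$ in $B$. Then $\sigma\le c_{ab}\le2\rho$, so the bundle has mass at least $1/2$ in $3B$. It also meets both $B$ and $N$. Its diameter therefore exceeds $6\rho$, and its radius exceeds $3\rho$. By Lemma 4.3(a) applied to $3B$, there is at most one such bundle.

The other bundles give $m$ open sites in $B(j,3\tau)\setminus B$. Together with the $k-m$ sites of $B\cap(H_0\cup H_s)$, we have $k$ open sites. □

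**Lemma 4.11** *The regions are pairwise disjoint, and every region $V$ has $\mu(V)<2R$.*

*Proof* Disjointness holds by construction, and the case $\mu(F)<2R$ is trivial. In the other case, the ball $K=K_{jk}$ of an isolated demand contains $7B_{jk}$, and $32K$ has radius less than $\tau_{jk}$. The minimality of $\tau_{jk}$ gives

$$\mu(32K)<2\min\{\mu(K),R\}.\tag{4.1}$$

It thus suffices to prove that every connected family of these balls lies in $6K^*$, where $K^*$ is a member of largest radius $\rho>0$. We use induction on the size of the family.

Call a member *large* if its radius exceeds $\rho/4$, and *small* otherwise. By induction, the union of each connected component of small members has diameter at most $3\rho$. Call two large members *linked* if they meet each other or meet the same small component. The centers of linked members are within distance $5\rho$. Every large member can be reached from $K^*$ by links.

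Suppose that a large member $K_1$ meets $K^*$ and is linked to a large member $K_2$. The centers of $K^*$ and $K_2$ are then within distance $7\rho$. So $K^*\cup K_2$ is contained in both $32K^*$ and $32K_2$. If $K^*$ and $K_2$ were disjoint, (4.1) would give

$$\mu(K^*)+\mu(K_2)<2\min\{\mu(K^*),\mu(K_2)\},$$

which is impossible. Hence $K_2$ meets $K^*$.

Following the links from $K^*$, we see that every large member meets $K^*$ and so lies in $3K^*$. Every small component meets a large member, and so lies in $6K^*$. □

Let $C_{\rm iso}$ be the contribution of the isolated demands to $C(1/2)$.

**Lemma 4.12** *The minima found in Step 4 satisfy $\sum_V\Phi_V\le\mathrm{OPT}+4C_{\rm iso}$.*

*Proof* Let $A_0^*,\dots,A_S^*$ be an optimal solution, and let $O_s^*:=A_0^*\cup A_s^*$. Fix a region $V$. Go through the balls $B_{jk}$ of its demands, from all scenarios, by non-decreasing radius. Keep a ball if it is disjoint from those already kept.

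These balls lie in $V$ and have mass at least 3 by Lemma 4.4. By Lemma 4.11, at most $R$ balls are kept. Moreover, every demand $(j,k)$ of $V$ has the center $j'$ of a kept ball within distance $2\rho_{jk}$ of $j$.

For $s=0,\dots,S$, let $Y_s$ consist of the $R$ sites of $A_s^*\cap V$ nearest to each kept center, or all of them if there are fewer. Then $|Y_s|\le R^2$. For every kept center $j'$ and every $k\le R$, we have $c_k(j',Y_0\cup Y_s)=c_k(j',O_s^*\cap V)$. Applying the triangle inequality twice, we obtain

$$c_k(j,Y_0\cup Y_s)\le c_k(j,O_s^*\cap V)+4\rho_{jk}.$$

We also have

$$\min\{c_k(j,O_s^*\cap V),\ \tau_{jk}/33\}\le c_k(j,O_s^*).$$

This is trivial when $V=F$ or $c_k(j,O_s^*)>\tau_{jk}/33$. In the remaining case, the $k$ nearest sites of $O_s^*$ lie in $K_{jk}\subseteq V$.

The sets $Y_s$ are candidates in Step 4. Since the regions are disjoint and each isolated demand belongs to one region, summing over $V$ proves the lemma. □

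**Theorem 4.13** *For arbitrary opening costs, Algorithm 3.4 is a deterministic 1485-approximation algorithm for the DS-SFTFLP. Its running time is $n^{O(R^2)}$ times a polynomial in the input size.*

*Proof* For a fixed $Y_0$, the function $\Phi_V$ separates over the scenarios. So Step 4 enumerates $Y_0$ and then each $Y_s$ separately, which gives the stated time. The other steps take polynomial time.

In Step 2, the sites $a$ and $b$ of a bundle $T$ cost at most $\sum_{i\in T}f_i^0\mu_i$ and $2\sum_{i\in T}f_i^0\mu_i$, respectively. Hence the facility cost of Steps 1 and 2 is at most $24F^*$.

By Lemmas 4.4 and 4.10, a demand that is not isolated has $c_k(j,O_s)\le693\rho_{jk}$. By Lemma 4.10 and Step 4, an isolated demand has

$$c_k(j,O_s)\le\min\{c_k(j,Y_0\cup Y_s),\,3\tau_{jk}\}\le99\min\{c_k(j,Y_0\cup Y_s),\,\tau_{jk}/33\}.$$

Thus the isolated demands and the openings of Step 4 together cost at most $99\sum_V\Phi_V$. By Lemma 4.12 and (2.1), the total cost is at most

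$$24F^*+99(\mathrm{OPT}+4C_{\rm iso})+693\big(C(1/2)-C_{\rm iso}\big)\le24F^*+1386C^*+99\,\mathrm{OPT}.$$

This is at most $1485\,\mathrm{OPT}$. In particular, the solution is feasible. □

### 4.5 Lower Bounds

Logarithmic hardness in $S$ is known for two-stage selection [5, 12]. We give a reduction of the same kind in order to follow the other parameters. Here $d$, $\kappa$ and $q$ are as in Corollary 4.9.

**Proposition 4.14** *The following hold even when all distances are zero.*

(a) *No polynomial-time algorithm has ratio $o(\log S)$, $o(\log d)$ or $o(\log\kappa)$ unless P = NP. For randomized algorithms, the same holds unless NP = RP.*

(b) *The integrality gap of (LP) is at least $R/3$. It is also $\Omega(\log S)$, $\Omega(\log d)$, $\Omega(\log\kappa)$ and $\Omega(q)$.*

*Proof* Take a family of $S$ nonempty subsets of $F$ whose smallest hitting set has size $h$. Let $f_i^0=1$ for all $i$. For each member $E$, create a scenario of probability $1/S$ with one client of requirement $n-|E|+1$. In this scenario, sites of $E$ cost $S$ and all other sites cost $1/n$. We can take $d=S$, $\kappa=nS$ and $q=n$.

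A feasible solution opens a site of $E$ in the scenario of $E$. Such an opening contributes 1 to the objective in either stage. So a solution of cost $Z$ yields a hitting set of size at most $Z$. Conversely, open a smallest hitting set at the first stage and $F\setminus E$ in the scenario of $E$. This is feasible and costs at most $h+1\le2h$.

For every $\varepsilon>0$, hitting set is NP-hard to approximate within $(1-\varepsilon)\ln N$ on inputs of size $N$ [4]. Since $S\le N$ and $\kappa\le N^2$, part (a) follows.

For (b), let $n=2r$ and take all subsets of size $r+1$. Then $R=h=r$. Set $y_i^0=1/(r+1)$ for all $i$. In the scenario of $E$, set $y_i^s=1-y_i^0$ outside $E$ and $y_i^s=0$ on $E$. Then $(y^0+y^s)(F)=r$, so this extends to a feasible LP solution, and its cost is at most 3. The gap is at least $r/3$, while $\log S$, $\log d$, $\log\kappa$ and $q$ are all $O(r)$. □

## 5 Concluding Remarks

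Counting each site once makes the SFTFLP set-cover hard. We have shown that a constant ratio returns when the scenarios agree on the ranking of the sites, and also, with a ratio independent of the bound, when the requirements are bounded. We do not know whether an absolute constant can be obtained in time $g(R)$ times a polynomial for some function $g$. For costs generated by $q$ vectors, the integrality gap lies between $\Omega(q)$ and $O(q\log q)$, and its exact order remains open. It would also be of interest to lower the ratio 7.08 under uniform inflation.

## References

[1] Byrka, J., Srinivasan, A.: Approximation algorithms for stochastic and risk-averse optimization. SIAM J. Discrete Math. **32**, 44–63 (2018)

[2] Byrka, J., Srinivasan, A., Swamy, C.: Fault-tolerant facility location: a randomized dependent LP-rounding algorithm. In: Proc. of IPCO, pp. 244–257 (2010)

[3] Chan, T.M., Grant, E., Könemann, J., Sharpe, M.: Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In: Proc. of SODA (2012)

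[4] Dinur, I., Steurer, D.: Analytical approach to parallel repetition. In: Proc. of STOC, pp. 624–633 (2014)

[5] Goerigk, M., Kasperski, A., Zieliński, P.: Two-stage combinatorial optimization problems under risk. arXiv:1812.07826 (2018)

[6] Guha, S., Khuller, S.: Greedy strikes back: improved facility location algorithms. J. Algorithms **31**, 228–248 (1999)

[7] Guha, S., Meyerson, A., Munagala, K.: A constant factor approximation algorithm for the fault-tolerant facility location problem. J. Algorithms **48**, 429–440 (2003)

[8] Gupta, A., Pál, M., Ravi, R., Sinha, A.: Boosted sampling: approximation algorithms for stochastic optimization. In: Proc. of STOC (2004)

[9] Hajiaghayi, M., Hu, W., Li, J., Li, S., Saha, B.: A constant factor approximation algorithm for fault-tolerant $k$-median. arXiv:1307.2808 (2013)

[10] Hajiaghayi, M., Mahdian, M., Mirrokni, V.: Metric facility location at the approximation threshold. arXiv:2611.35229 (2026)

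[11] Ji, S., Xu, D., Du, D., Wang, Y.: LP-rounding approximation algorithms for two-stage stochastic fault-tolerant facility location problem. Appl. Math. Model. **58** (2018)

[12] Kasperski, A., Zieliński, P.: Robust recoverable and two-stage selection problems. arXiv:1505.06893 (2015)

[13] Li, S.: A 1.488-approximation algorithm for the uncapacitated facility location problem. In: Proc. of ICALP, Part II, pp. 77–88 (2011)

[14] Lin, J.-H., Vitter, J.S.: $\varepsilon$-approximations with minimum packing constraint violation. In: Proc. of STOC (1992)

[15] Meyerson, A.: Online facility location. In: Proc. of FOCS (2001)

[16] Ravi, R., Sinha, A.: Hedging uncertainty: approximation algorithms for stochastic optimization problems. Math. Program. **108**, 97–114 (2006)

[17] Shmoys, D.B., Tardos, É., Aardal, K.I.: Approximation algorithms for facility location problems. In: Proc. of STOC, pp. 265–274 (1997)

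[18] Varadarajan, K.: Weighted geometric set cover via quasi-uniform sampling. In: Proc. of STOC (2010)

[19] Wu, C., Xu, D., Shu, J.: An approximation algorithm for the stochastic fault-tolerant facility location problem. J. Oper. Res. Soc. China **1** (2013)

[20] Zhou, Y., Gu, Y., Du, D., Sun, H.: Two-stage matroid selection under distributional ambiguity and tail risk. arXiv:2612.43634
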